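# Kissing Numbers and the Limits of Two Guarantees for Nearest Neighbor Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Velazco analyzed two greedy algorithms for *nearest neighbor condensation*, which he called MSS and RSS. On a training set in Euclidean $\mathbb{R}^d$ with $k$ *border points* and spread $\Delta$, they keep $\mathcal{O}(k)$ and $\mathcal{O}(k\log\Delta)$ points, with constants that depend on $d$. Flores-Velazco and Mount later asked whether the first bound can be improved.

We show that both constants are governed by the kissing number $\tau_d=2^{\Theta(d)}$. MSS keeps at most $\tau_dk$ points. We construct two-class sets on which it keeps $\Omega(\tau_d)$ points, although $k\le 2d+1$ and four points would suffice. For RSS, we characterize the optimal coefficient of $k\log_2\Delta$ in every fixed dimension through a packing problem, and show that it lies between $\tau_d/(d+2)$ and $\mathcal{O}(\tau_d)$. In the plane it is exactly 2, where the original analysis gives 25. We also strengthen the guarantee of RSS on approximate queries. For fixed $\epsilon\in(0,2]$ and worst-case approximate answers, the new bound is tight in the plane up to a constant factor.

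**Keywords and phrases** nearest neighbor, condensation, lower bounds, kissing number, packing

## 1 Introduction

A *training set* is a finite set $\mathsf{P}\subset\mathbb{R}^d$ whose points are divided into two or more classes. The *Nearest Neighbor* (NN) *rule* gives a query the class of the closest point of $\mathsf{P}$ in Euclidean distance. NN *condensation* saves space and query time by running this rule on a small subset of $\mathsf{P}$.

Points of different classes are *enemies*. We write $\mathsf{NE}(p)$ for a nearest enemy of $p$, and $h(p)=\|p-\mathsf{NE}(p)\|$ for its NE *distance*. The NE *ball* of $p$ is the open ball of radius $h(p)$ around $p$. A subset is *selective* if it meets every NE ball, in which case it classifies all of $\mathsf{P}$ correctly. We denote the minimum size of a selective subset by $\mathrm{opt}$.

A *border point* is a point whose closed Voronoi cell meets that of an enemy. In general position, this means that it has an enemy among its Delaunay neighbors. All other points are *internal*. The set of border points is $\mathsf{B}$, and $k=|\mathsf{B}|$. The *spread* $\Delta$ is the ratio of the largest to the smallest distance in $\mathsf{P}$.

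We do not assume general position. We write $\log$ for $\log_2$. Constants in $\mathcal{O}_d$ and $\Omega_d$ may depend on $d$.

### 1.1 Related work

Condensation goes back to Hart [13]. Its optimization versions are NP-hard [16], and Gottlieb *et al.* [12] studied its approximability in metric spaces. Flores-Velazco [7] bounded the output of practical heuristics in terms of $k$, for the following two algorithms.

**Algorithm 1:** MSS and RSS, as defined in [7]

```
R ← ∅
foreach p ∈ P, in nondecreasing order of h(p), do
    MSS: add p to R unless ‖p − r‖ < h(p) for some r ∈ R
    RSS: add p to R unless ‖p − r‖ < h(r) for some r ∈ R
return R
```

Ties are broken arbitrarily, and each name also denotes the output of the algorithm. Both outputs are selective. Any two selected points satisfy

$$\|p-p'\|\ge\max\{h(p),h(p')\}\ \text{ in MSS},\qquad \|p-p'\|\ge\min\{h(p),h(p')\}\ \text{ in RSS}.\tag{1}$$

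Three guarantees are given in [7]. First, $|\mathsf{MSS}|=\mathcal{O}_d(k)$. Second, RSS keeps at most $5^dk$ points for each doubling of the NE distance, so $|\mathsf{RSS}|=\mathcal{O}(5^dk\log\Delta)$. Third, for $\epsilon\le2$ and a uniform query in the minimum enclosing ball of $\mathsf{P}$, exact and $(1+\epsilon)$-approximate NN queries on RSS give the same class with probability at least

$$k\big(2^{d\lfloor|\mathsf{RSS}|/(5^dk)\rfloor}-1\big)/\Delta^d.\tag{2}$$

The names changed in later work. In [8, 9, 10], "RSS" is the rule called MSS above, and "MSS" is a different procedure, due to Barandela *et al.* [1]. We follow [7] throughout.

Flores-Velazco and Mount [9] bounded $|\mathsf{MSS}|$ by $2^{\mathcal{O}(d)}\kappa$, where $\kappa\le k$ is the number of distinct nearest enemies. By placing a sphere of points around a single enemy, they showed that an exponential factor is needed in terms of $\kappa$. They also gave another algorithm, VSS, that keeps at most $k$ points in any dimension. Approximation guarantees for the MSS rule, including its Euclidean case, appear in [10], and the FCNN heuristic is analyzed in [8].

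### 1.2 Gaps in the known guarantees

Every point of the sphere example in [9] is a border point, so that example gives no nontrivial bound on $|\mathsf{MSS}|/k$. For this ratio, [9] exhibits a set on which $k+1$ points are selected, and poses the improvement of the upper bound as an open problem. It thus remained possible that MSS, like VSS, has a guarantee independent of the dimension. We know of no later analysis of the factor $5^d$ for RSS, which also controls the exponent in (2).

Our answers involve the *kissing number* $\tau_d$, the largest number of unit vectors in $\mathbb{R}^d$ with pairwise angles at least $\pi/3$. Classical bounds give $2^{0.207d}\le\tau_d\le2^{0.402d}$ for large $d$ [17, 14].

### 1.3 Contributions

Our upper bounds on subset size hold for any number of classes, and our constructions use two.

- The worst-case ratio $|\mathsf{MSS}|/k$ lies between $\Omega(\tau_d/d)$ and $\tau_d$. This answers the question of [9] up to a factor $\mathcal{O}(d)$. The worst-case ratio $|\mathsf{MSS}|/\mathrm{opt}$ is $\Theta(\tau_d)$.
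- We prove $|\mathsf{RSS}|\le c_d\,k\log(\Delta/k^{1/d})+\mathcal{O}_d(k)$, where $c_d$ is defined by a packing problem. The constant $c_d$ is optimal for every $d$, and $\tau_d/(d+2)\le c_d\le\mathcal{O}(\tau_d)$.
- We solve the packing problem far enough in the plane to obtain $c_2=2$. The resulting bound $|\mathsf{RSS}|\le k\log(\Delta^2/k)+\mathcal{O}(k)$ is tight up to the $\mathcal{O}(k)$ term whenever $k\ge8$ is a multiple of 4 and $\Delta/\sqrt{k}$ exceeds a constant.
- Up to a factor depending on $d$, the constant $5^d$ in the exponent of (2) can be replaced by $c_d$. For fixed $\epsilon$ and worst-case approximate answers, the result is tight in the plane.

We do not close the factor $\mathcal{O}(d)$ gaps in the first two items.

## 2 Border points and empty balls

We use two facts from [7]. One is that every nearest enemy is a border point [7, Lemma 3]. The other is the angle argument behind [7, Theorem 4], which is also familiar from the Besicovitch covering theorem [11].

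▶ **Observation 1.** *Let $y\in\mathbb{R}^d$, and let $X\subset\mathbb{R}^d$ satisfy $\|x-x'\|\ge\max\{\|x-y\|,\|x'-y\|\}$ for all distinct $x,x'\in X$. If $y\notin X$, or if all these inequalities are strict, then $|X|\le\tau_d$.*

**Proof.** If $y\notin X$, then $xx'$ is a longest side of the triangle $xyx'$, so the angle at $y$ is at least $\pi/3$. If $y\in X$ and the inequalities are strict, then $X=\{y\}$. ◀

The next lemma is a form of the standard fact that the border points determine the classifier [2, 6].

▶ **Lemma 2.** *Suppose that among the border points nearest to $x\in\mathbb{R}^d$ there are two enemies, at distance $D$ from $x$. Then no point of $\mathsf{P}$ is at distance less than $D$ from $x$.*

**Proof.** Otherwise, a nearest neighbor $p$ of $x$ is internal. One of the two border points, say $e$, is an enemy of $p$. Let $F$ be the union of the closed Voronoi cells of the class of $p$, and let $F'$ be the union of the other cells. Then $x\in F\setminus F'$ and $e\in F'\setminus F$, so some point $y\ne x$ of the segment $xe$ lies in $F\cap F'$.

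Hence $y$ has a nearest neighbor $q$ that is a border point of the class of $p$. We get
$$\|x-q\|\le\|x-y\|+\|y-q\|\le\|x-y\|+\|y-e\|=D.$$
Equality throughout would force $q=e$. So $\|x-q\|<D$, a contradiction. ◀

We use this to show that a small isolated group of border points forces the nearby points of $\mathsf{P}$ to lie close to a low-dimensional subspace. Below, a *half-space* is closed and has the origin on its boundary.

▶ **Lemma 3.** *Let $C\subseteq\mathsf{B}$ contain two enemies. Let $a$ be its diameter and $b$ its distance to $\mathsf{B}\setminus C$, with $b=\infty$ if $C=\mathsf{B}$, and assume $a<b/2$. Place the origin at the midpoint of a closest pair of enemies in $C$. Let $V$ be the linear span of $C$, and $j=\dim V$. Then:*

1. *Every $p\in\mathsf{P}$ is within distance $4\|p\|^2/b$ of $V$.*
2. *If $j\ge2$ and $|C|=j+1$, the same holds with $V$ replaced by some half-space of $V$.*

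**Proof.** Let $\pm e$ be the closest pair of enemies. Every $c\in C$ has $\|c\|\ge\|e\|$, since otherwise it would form a closer pair of enemies with $e$ or with $-e$.

Call a unit vector $y$ *outward* if $\langle y,c\rangle\le0$ for all $c\in C$. This implies $\langle y,e\rangle=0$. For such $y$, any finite $t$ with $0<t\le b/4$, and any $c\in C$,
$$\|ty-c\|^2\ge t^2+\|e\|^2=\|ty\pm e\|^2.$$
Border points outside $C$ are at distance at least $b-a/2-t>t+a/2\ge\|ty-e\|$ from $ty$. So Lemma 2 applies at $ty$, and gives $\|p-ty\|\ge t$ for all $p\in\mathsf{P}$. Expanding, and letting $t$ tend to $b/4$, we obtain
$$\langle p,y\rangle\le2\|p\|^2/b.\tag{3}$$

Every unit vector orthogonal to $V$ is outward. By (3), the component of $p$ orthogonal to $V$ has length at most $2\|p\|^2/b$, which proves the first claim.

For the second, note that $V$ is also the affine hull of $C$, so $C$ is the vertex set of a simplex in $V$. Since $j\ge2$, some facet contains both $e$ and $-e$. Its outer unit normal $y_0\in V$ is outward. Applying (3) to $y_0$ as well proves the claim for the half-space $\{x\in V:\langle x,y_0\rangle\le0\}$. ◀

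## 3 Bounds on the size of MSS

We first record what the known angle argument gives when its constant is made explicit. (The constant is printed as $(3/\pi)^{d-1}$ in [7, 9]. That expression tends to zero, and should be read as an unspecified exponential.)

▶ **Lemma 4.** $|\mathsf{MSS}|\le\tau_dk$ *and* $|\mathsf{MSS}|\le\tau_d\,\mathrm{opt}$.

**Proof.** By (1) and Observation 1, at most $\tau_d$ selected points share a nearest enemy. For the same reason, no point lies in the NE balls of more than $\tau_d$ selected points. A selective subset meets all of these balls. ◀

For the lower bound, we start from a sphere of points around one enemy, as in [9]. To make these points internal, we surround the enemy with $\mathcal{O}(d)$ closer points. If MSS selected all of them, it would discard the whole sphere. We therefore arrange for two of them to eliminate the others, while sparing a constant fraction of the sphere.

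▶ **Theorem 5** (Size of MSS)**.** *There is an absolute constant $\gamma>0$ such that, for every $d\ge2$, some two-class set $\mathsf{P}\subset\mathbb{R}^d$ has*
$$k\le2d+1,\qquad\mathrm{opt}\le4,\qquad|\mathsf{MSS}|\ge\gamma\,\tau_d.$$
*The same holds for every sufficiently small perturbation of $\mathsf{P}$.*

**Proof.** Take $\tau_d$ unit vectors with pairwise distances at least 1. For some unit vector $v$, at least half of them have positive inner product with $v$. For small $\eta>0$, these are at distance less than 1 from $\eta v$. Their directions from $\eta v$ give at least $\tau_d/2$ unit vectors with pairwise angles *strictly* greater than $\pi/3$.

Scale these vectors to length $3\sqrt d$ and apply a uniformly random rotation. Let $Z$ consist of the resulting points $z$ with
$$|z_d|<1/2\qquad\text{and}\qquad z_1>3/2.$$
Each point belongs to $Z$ with a probability that depends only on $d$ and is positive for every $d\ge2$. As $d\to\infty$, the pair $(z_1/3,z_d/3)$ converges in distribution to two independent standard Gaussians, so this probability has a positive limit. It is therefore at least an absolute constant $2\gamma>0$. Fix a rotation with $|Z|\ge\gamma\tau_d$.

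Let $u_1,\dots,u_d$ be the standard basis. The set $\mathsf{P}$ has a single blue point, at the origin. Its red points are the two *poles* $\pm u_d$, the *guards* $\pm(u_d+u_i)$ for $i<d$, and the points of $Z$. The NE distance of a red point is its norm.

*Border points.* A point $x$ in the Voronoi cell of the origin satisfies $|x_d|\le1/2$ and $|x_d+x_i|\le1$ for all $i<d$. Hence $|x_i|\le3/2$, and $\|x\|<\frac32\sqrt d$. Such a point is strictly closer to the origin than to any $z\in Z$. So all points of $Z$ are internal, and $k\le2d+1$.

*The selection.* MSS first examines the origin and the poles, and keeps all three. Each guard has NE distance $\sqrt2$ and is at distance 1 from a pole, so it is discarded. Finally, every $z\in Z$ satisfies
$$\|z\mp u_d\|^2=\|z\|^2\mp2z_d+1>\|z\|^2,$$
and is at distance greater than $\|z\|$ from every other point of $Z$. So all of $Z$ is kept.

*The optimum.* The guard $g=u_d+u_1$ satisfies $\|z-g\|^2=\|z\|^2-2(z_1+z_d)+2<\|z\|^2$ for all $z\in Z$. Thus the origin, the poles and $g$ form a selective subset.

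Under a small perturbation, the blue point remains the nearest enemy of all red points. The parallelepiped that contains its cell changes continuously, and the strict inequalities above persist. ◀

Together with Lemma 4, this shows that the worst-case ratio $|\mathsf{MSS}|/k$ has the same exponential growth rate as $\tau_d$. A variant of the construction gives the behavior of MSS when the dimension is unrestricted.

▶ **Theorem 6.** *Let $k\ge5$. Over all training sets with at most $k$ border points, in all dimensions, the maximum of $|\mathsf{MSS}|$ lies between $\tau_{k-4}$ and $k\,\tau_{k-1}$.*

**Proof.** By Lemma 3 with $C=\mathsf{B}$, the set $\mathsf{P}$ lies in the affine hull of $\mathsf{B}$, whose dimension is at most $k-1$. Lemma 4 gives the upper bound.

For the lower bound, let $d=k-3$, and keep the blue origin and the red poles. As guards, use the $d$ points $u_d+v_i$, where the $v_i$ are the vertices of a regular simplex inscribed in the unit sphere of the hyperplane $x_d=0$. The cell of the origin is bounded. Add $\tau_{d-1}$ red points with pairwise angles at least $\pi/3$, on a sufficiently large sphere around the origin in that hyperplane. As before, these points are internal, the guards are discarded, and all the added points are kept. ◀

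## 4 Radial packings

By (1), the points of RSS that share a nearest enemy form the following kind of configuration around it.

▶ **Definition 7** (Radial packing)**.** A set $X\subset\mathbb{R}^j\setminus\{0\}$ is a *radial packing* if $\|x-y\|\ge\min\{\|x\|,\|y\|\}$ for all distinct $x,y\in X$. For finite nonempty $X$, let
$$\lambda(X)=2\max_{x\in X}\|x\|\big/\min_{x\in X}\|x\|,$$
and call $|X|/\log\lambda(X)$ the *density* of $X$. Let $\sigma_j$ be the supremum of these densities in $\mathbb{R}^j$, and $\sigma_j^+$ the supremum within a half-space of $\mathbb{R}^j$.

If $\|x\|\le\|y\|$ and $\varphi$ is the angle between $x$ and $y$, the packing condition reads
$$\|y\|/\|x\|\ge2\cos\varphi.\tag{4}$$
It holds automatically when the norms differ by a factor of at least 2. In particular, the union of the sets $\lambda(X)^iX$, for $i\in\mathbb{Z}$, is again a radial packing. On a line, the norms along each ray must at least double from one point to the next, so $\sigma_1=2$.

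The constant that governs RSS is
$$c_d=\max\Big\{1,\ \max_{2\le j\le d}\frac{\sigma_j}{j+2},\ \max_{2\le j\le d}\frac{\sigma_j^+}{j+1}\Big\},\tag{5}$$
with $c_1=1$. The denominators count the border points needed to make a packing internal. A line needs 2, a half-space of $\mathbb{R}^j$ needs $j+1$, and all of $\mathbb{R}^j$ needs $j+2$.

▶ **Lemma 8.** *We have $\tau_j\le\sigma_j\le\mathcal{O}(j\,\tau_j)$. Consequently, $\tau_d/(d+2)\le c_d\le\mathcal{O}(\tau_d)$. The hidden constants are absolute.*

**Proof.** A set of $\tau_j$ unit vectors with pairwise angles at least $\pi/3$ is a radial packing of density $\tau_j$.

For the upper bound we use a randomly placed ball, in the manner of Cohn and Zhao [5]. Let $j\ge2$. Split a radial packing $X$ into $\mathcal{O}(j\log\lambda(X))$ shells, each of which can be rescaled so that $1\le\|x\|^2\le1+1/j$. The points of a rescaled shell have pairwise distances at least 1.

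Choose $y$ uniformly on the sphere of radius $1/\sqrt j$. If the cosine of the angle between $x$ and $y$ exceeds $1/\sqrt j$, then $\langle x,y\rangle>1/j$, and hence $\|x-y\|<1$. This event has positive probability for each $j\ge2$, and the probability has a positive limit as $j\to\infty$. So some open unit ball contains a constant fraction of the shell's points. By Observation 1 it contains at most $\tau_j$ of them, so the shell has $\mathcal{O}(\tau_j)$ points.

The bounds on $c_d$ follow, since $\sigma_j^+\le\sigma_j$ and $\tau_j\le\tau_d$ for $j\le d$. ◀

In the plane, logarithmic polar coordinates turn (4) into a packing by translates of a convex body. We can then apply Rogers' theorem that such a packing is no denser than the best lattice packing [15]. We state it together with Minkowski's description of the best lattices [4, Chapter V].

▶ **Theorem 9** (Rogers; Minkowski)**.** *Let $L\subset\mathbb{R}^2$ be a compact strictly convex body, symmetric about the origin. Let $D(L)$ be the minimum of $|\det(v,w)|$ over all $v,w$ such that $v$, $w$ and $v+w$ lie on the boundary of $L$. A doubly periodic point set whose nonzero differences avoid the interior of $L$ has at most $1/D(L)$ points per unit area.*

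▶ **Lemma 10.** *We have $\sigma_2=8$ and $\sigma_2^+\le16/3$. Consequently, $c_2=2$.*

**Proof.** For an integer $t\ge1$, consider the set of $8t$ points
$$X_t=\big\{2^m(x,y):\ m\in\{0,\dots,t-1\},\ \ x,y\in\{-1,0,1\},\ \ (x,y)\ne(0,0)\big\}.\tag{6}$$
Points of equal norm form an angle of at least $\pi/2$. Points with norm ratio $\sqrt2$ form an angle of at least $\pi/4$. All other ratios are at least 2. By (4), $X_t$ is a radial packing, and its density is $8t/(t+1/2)$. Thus $\sigma_2\ge8$.

For the upper bounds, consider the symmetric, strictly convex lens
$$L=\{(s,\varphi):\ |\varphi|\le\pi/3,\ \ |s|\le\ln(2\cos\varphi)\}.$$
We claim that $D(L)\ge\frac\pi4\ln2$.

Take a triangle whose three edge vectors lie on the boundary of $L$, and sort its vertices by their first coordinate. The edge vectors are then $(s_1,\alpha)$, $(s_2,\beta)$ and $(s_1+s_2,\alpha+\beta)$, with $s_1,s_2\ge0$. They satisfy
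$$e^{s_1}=2\cos\alpha,\qquad e^{s_2}=2\cos\beta,\qquad e^{s_1+s_2}=2\cos(\alpha+\beta).$$
Therefore $2\cos\alpha\cos\beta=\cos(\alpha+\beta)$, which simplifies to $\cos(\alpha-\beta)=0$. Up to reflection, $\alpha=\pi/4+x$ and $\beta=-\pi/4+x$, where $|x|\le\pi/12$. The absolute value of the determinant is
$$\Big(\frac\pi4-x\Big)\ln(2\cos\alpha)+\Big(\frac\pi4+x\Big)\ln(2\sin\alpha)=\frac\pi4\ln2+\frac\pi4\ln\cos2x+x\ln\tan\Big(\frac\pi4+x\Big).$$
This expression is even in $x$. For $0\le x\le\pi/12$ we have
$$x\ln\tan\Big(\frac\pi4+x\Big)=x\int_0^x\frac{2\,du}{\cos2u}\ge2x^2,\qquad-\ln\cos2x=\int_0^x\frac{2\sin2u}{\cos2u}\,du\le\frac{4x^2}{\sqrt3}.$$
Since $\pi/\sqrt3<2$, the claim follows.

Now let $X$ be a finite radial packing, and $\lambda=\lambda(X)$. Map each $x\in X$ to $(\ln\|x\|,\arg x)$, and extend the image with periods $(\ln\lambda,0)$ and $(0,2\pi)$. By (4), applied to $\bigcup_i\lambda^iX$, no nonzero difference lies in the interior of $L$. Theorem 9 gives
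$$|X|\le\frac{2\pi\ln\lambda}{(\pi/4)\ln2}=8\log\lambda.$$
If all arguments lie in $[0,\pi]$, the second period can be shortened to $(0,4\pi/3)$, because consecutive strips are then $\pi/3$ apart. This gives $|X|\le\frac{16}3\log\lambda$.

The three terms of (5) are thus $1$, $2$, and at most $16/9$. ◀

## 5 Bounds on the size of RSS

From now on, scale $\mathsf{P}$ so that its smallest distance is 1 and its diameter is $\Delta$.

The analysis in [7] charges selected points to individual border points. We charge them to groups of border points, so that Lemma 3 applies. For $\ell>0$, join two border points whenever their distance is at most $\ell$. A *cluster* is a connected component with at least two points, for some value of $\ell$. Any two clusters are nested or disjoint, so there are fewer than $k$ clusters.

For a cluster $C$, let $a(C)$ be its diameter and $b(C)$ its distance to $\mathsf{B}\setminus C$. A point $p\in\mathsf{RSS}$ is a *satellite* of $C$ if
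$$\mathsf{NE}(p)\in C\qquad\text{and}\qquad16\,a(C)\le h(p)\le b(C)/16.$$

▶ **Lemma 11.** *All but $\mathcal{O}_d(k)$ points of* RSS *are satellites of some cluster.*

**Proof.** Suppose $p\in\mathsf{RSS}$ is not a satellite. Put $h=h(p)$ and $e=\mathsf{NE}(p)$, and let $C$ be the component of $e$ for $\ell=16h$. It is a cluster, because the border point $\mathsf{NE}(e)$ is within distance $h$ of $e$. Since $b(C)>16h$, we must have $a(C)>h/16$.

So some point of $C$ is farther than $h/32$ from $e$. Follow a path from $e$ to that point, and stop at the first vertex $e'$ farther than $h/32$ from $e$. Then $h/32<\|e-e'\|\le32h$.

We use a well-separated pair decomposition of $\mathsf{B}$ [3]. This is a family of $\mathcal{O}_d(k)$ pairs $\{A,A'\}$ of subsets of $\mathsf{B}$ with two properties. Any two distinct border points lie on opposite sides of some pair. In each pair, both diameters are at most the distance $\delta$ between $A$ and $A'$.

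Charge $p$ to a pair that separates $e$ from $e'$. Then $\delta\le\|e-e'\|\le3\delta$, so $\delta/32\le h\le96\delta$. The points charged to one pair lie in a ball of radius $99\delta$, and by (1) they are at least $\delta/32$ apart. Hence there are $\mathcal{O}_d(1)$ of them. ◀

The satellites of a cluster form a radial packing only approximately. We repair the errors by stretching their norms, and show that the total stretch is bounded.

▶ **Lemma 12.** *For $0<h_0\le h_1$, a cluster $C$ has at most $c_d|C|\log(h_1/h_0)+\mathcal{O}_d(1)$ satellites with NE distance in $[h_0,h_1]$.*

**Proof.** Write $a=a(C)$ and $b=b(C)$, and assume there is such a satellite $p$. Then $a\le b/256$. The nearest enemy of $\mathsf{NE}(p)$ is a border point within distance $h(p)<b$ of $\mathsf{NE}(p)$, so $C$ contains two enemies.

Apply Lemma 3, with its choice of origin. Let $K$ be the half-space it provides if $j\ge2$ and $|C|=j+1$, and let $K=V$ otherwise. Let $\sigma$ be the supremum of the densities of radial packings in $K$. By (5), and since $\sigma_1=2\le|C|$, we have $\sigma\le c_d|C|$. Also $\sigma\le\sigma_d=\mathcal{O}_d(1)$.

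List the satellites in question as $p_1,\dots,p_m$, in nondecreasing order of $\rho_i=\|p_i\|$. The origin lies in the convex hull of $C$, so
$$|\rho_i-h(p_i)|\le a\le h(p_i)/16.$$
In particular, $a\le\rho_i\le b/8$. By Lemma 3, the projection of $p_i$ onto $K$ is within $4\rho_i^2/b<\rho_i$ of $p_i$, so it is nonzero. Rescaling it gives a point $q_i\in K$ with $\|q_i\|=\rho_i$ and $\|q_i-p_i\|\le8\rho_i^2/b$. Put
$$\eta_i=a/\rho_i+40\rho_i/b.$$

Let $i<l$, and let $\varphi_{il}$ be the angle between $q_i$ and $q_l$. If $\rho_l\le2\rho_i$, then (1) gives
$$\|q_i-q_l\|\ge\rho_i-a-8\rho_i^2/b-8\rho_l^2/b\ge(1-\eta_i)\rho_i.$$
Hence $\|q_i-q_l\|^2\ge(1-2\eta_i)\rho_i^2$, an inequality that is trivial if $\eta_i>1$. By the law of cosines,
$$2\cos\varphi_{il}\le(1+2\eta_i)\,\rho_l/\rho_i.\tag{7}$$
If $\rho_l>2\rho_i$, then (7) holds because its right side exceeds 2.

Now define $x_l=q_l\prod_{i<l}(1+2\eta_i)$. For $i<l$ we have $\|x_l\|/\|x_i\|\ge(1+2\eta_i)\rho_l/\rho_i$. By (4) and (7), the points $x_1,\dots,x_m$ are distinct and form a radial packing $X\subset K$.

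By (1), any range of norms $[\rho,2\rho)$ contains $\mathcal{O}_d(1)$ of the points $p_i$. Since all their norms lie between $a$ and $b$, summing two geometric series gives $\sum_i\eta_i=\mathcal{O}_d(1)$. Therefore $\log\lambda(X)\le\log(h_1/h_0)+\mathcal{O}_d(1)$, and
$$m\le\sigma\log\lambda(X)\le c_d|C|\log(h_1/h_0)+\mathcal{O}_d(1).$$
◀

▶ **Theorem 13** (Size of RSS)**.** *For every $r\ge1$, at most $c_dk\log r+\mathcal{O}_d(k)$ points of* RSS *have NE distance at most $r$. Moreover,*
$$|\mathsf{RSS}|\le c_d\,k\log\big(\Delta/k^{1/d}\big)+\mathcal{O}_d(k).$$

**Proof.** Give each cluster the interval $I(C)=[16a(C),\ \min\{r,b(C)/16\}]\subseteq[1,r]$. Let $w(C)$ be the logarithm of the ratio of its endpoints, or 0 if the interval is empty.

If $C\subsetneq C'$, then $b(C)\le a(C')$, so $I(C)$ and $I(C')$ are disjoint. Thus the clusters containing a fixed border point have total weight at most $\log r$, and $\sum_C|C|\,w(C)\le k\log r$. The first claim now follows from Lemmas 11 and 12.

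For the second, take $r=\max\{1,\Delta/k^{1/d}\}$. Selected points with NE distance above $r$ are more than $r$ apart, so there are $\mathcal{O}_d((1+\Delta/r)^d)=\mathcal{O}_d(k)$ of them. Finally, $k\le|\mathsf{P}|=\mathcal{O}_d(\Delta^d)$, so $\log r\le\log(\Delta/k^{1/d})+\mathcal{O}_d(1)$. ◀

We now show that no smaller coefficient is possible.

▶ **Theorem 14.** *For every $d\ge1$ and $c<c_d$, there are two-class sets in $\mathbb{R}^d$ with $k\le d+2$ and arbitrarily large spread, for which $|\mathsf{RSS}|\ge c\,k\log\Delta$.*

**Proof.** We approach each term of (5). Embedding $\mathbb{R}^j$ in $\mathbb{R}^d$ changes neither the border points nor RSS, so we may work in $\mathbb{R}^j$.

For the term 1, place red points on a line at $2^i-1/2$, for $0\le i\le t$, and blue points at their negatives. Then $k=2$, $\Delta<2^{t+1}$, and RSS keeps all $2(t+1)$ points.

For the other terms, fix a finite radial packing $X$ whose density is close to $\sigma_j$, or to $\sigma_j^+$. We choose unit vectors $g_i$ such that each $x\in X$ is a nonnegative combination $\sum_i\alpha_i(x)g_i$.

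- In the case of $\sigma_j$, take the $j+1$ vertices of a regular simplex centered at the origin.
- In the case of $\sigma_j^+$, first multiply the $i$-th shortest vector of $X$ by $(1+\eta)^i$, for a small $\eta>0$. This makes (4) strict, so we can perturb $X$ into the open half-space $x_j>0$. The loss in density is arbitrarily small. Project $X$ from the origin onto the hyperplane $x_j=1$, and enclose the image in a simplex. Take the directions of its $j$ vertices.

Put a blue point at the origin. The red points are the vectors $g_i$ and the set $Y=\bigcup_{m=0}^{t-1}\mu\,\lambda(X)^mX$, where $\mu$ is large and independent of $t$.

A point $z$ in the cell of the origin satisfies $\langle z,g_i\rangle\le1/2$ for all $i$. For $p=sx\in Y$, with $x\in X$ and $s\ge\mu$, this gives
$$\langle z,p\rangle\le\frac s2\sum_i\alpha_i(x)<\frac{\|p\|^2}2,$$
provided $\mu$ is large enough. So $z$ is strictly closer to the origin than to $p$, and all of $Y$ is internal. Thus $k\le j+2$ in the first case, and $k\le j+1$ in the second.

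The set $Y$ is a radial packing, and we may assume that its norms are at least 2. Hence RSS keeps all its $t|X|$ points. As $t\to\infty$, the difference $\log\Delta-t\log\lambda(X)$ stays bounded, so $|\mathsf{RSS}|/\log\Delta$ tends to the density of $X$. ◀

In the plane, Theorem 13 and Lemma 10 give $|\mathsf{RSS}|\le k\log(\Delta^2/k)+\mathcal{O}(k)$. The next construction matches this bound in both parameters.

▶ **Theorem 15** (Size of RSS in the plane)**.** *There is an absolute constant $A$ with the following property. Let $k\ge8$ be a multiple of 4, let $t\ge1$ be an integer, and let $\Delta\ge A\sqrt k\,2^t$. Then some two-class planar set with $k$ border points and spread $\Delta$ has $|\mathsf{RSS}|=(2t+1)k$. In particular, for these $k$ and all $\Delta\ge2A\sqrt k$, the worst-case size of* RSS *is*
$$k\log(\Delta^2/k)\pm\mathcal{O}(k).$$

**Proof.** A *block* consists of a blue center, a red equilateral triangle of circumradius 1 around it, and a red copy of the set $4X_t$ from (6), translated to that center. It has $8t+4$ points and radius less than $R=4\cdot2^t$.

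Place $k/4$ blocks with their centers on a square grid with $\lceil\sqrt{k/4}\,\rceil$ points per side and spacing at least $4R$. The smallest distance is 1. At spacing $4R$, the diameter is at most $A\sqrt k\,2^t$ for a suitable $A$. Increase the spacing until the diameter is $\Delta$.

The Voronoi cell of a center lies within distance 1 of it, and all points other than its triangle are at distance at least 4. So the border points are exactly the centers and the triangle vertices, and there are $k$ of them.

The nearest enemy of a red point is the center of its block, and the red points of a block form a radial packing around that center. Different blocks are more than $2R$ apart, which exceeds every NE distance. Hence RSS discards nothing, and $|\mathsf{RSS}|=(8t+4)k/4$.

For the last claim, take $t$ as large as allowed, and compare with Theorem 13. ◀

## 6 The benefit of internal points

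The purpose of the extra points of RSS is to protect approximate queries. A $(1+\epsilon)$-*approximate nearest neighbor* of $q$ is a point whose distance to $q$ is at most $1+\epsilon$ times the minimum. Call $q$ *stable* if all its $(1+\epsilon)$-approximate nearest neighbors in RSS have the same class. These are the queries on which exact and approximate search agree, whichever valid answer is returned.

We keep the volume argument of [7, Theorem 7], and supply it with the count from Theorem 13.

▶ **Theorem 16.** *Let $0<\epsilon\le2$, and let $q$ be uniform in the minimum enclosing ball of $\mathsf{P}\subset\mathbb{R}^d$. Then*
$$\Pr[q\text{ is stable}]=\Omega_d\!\left(\frac{k\big(2^{d|\mathsf{RSS}|/(c_dk)}-1\big)}{\Delta^d}\right).$$
*In the plane, this is $\Omega\big(k(2^{|\mathsf{RSS}|/k}-1)/\Delta^2\big)$. Conversely, every set constructed in Theorem 15 satisfies*
$$\Pr[q\text{ is stable}]=\mathcal{O}\!\left(\frac{k\big(2^{|\mathsf{RSS}|/k}-1\big)}{\epsilon^2\Delta^2}\right).$$

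**Proof.** For $p\in\mathsf{RSS}$, let $U_p$ be the open ball of radius $h(p)/4$ around $p$. A query in $U_p$ is farther than $3h(p)/4$ from all enemies of $p$, so it is stable.

These balls are disjoint. Indeed, if $h(p)\le h(p')$, then (1) gives $h(p')\le h(p)+\|p-p'\|\le2\|p-p'\|$.

The enclosing ball has radius between $\Delta/2$ and $\Delta$. Shrinking it towards $p$ shows that its intersection with $U_p$ contains an open ball of radius $h(p)/8$. Therefore
$$\Pr[q\text{ is stable}]\ge(8\Delta)^{-d}\sum_{p\in\mathsf{RSS}}h(p)^d.$$

Let $s=|\mathsf{RSS}|$, and let $Mk$ bound the additive term in the first claim of Theorem 13, where $M\ge0$ depends only on $d$.

- If $s\ge(M+1)k$, apply that claim with $r=2^{(s/k-M-1)/c_d}$. At least $k$ selected points have NE distance above $r$, so the sum is $\Omega_d(k\,2^{ds/(c_dk)})$.
- If $s<(M+1)k$, then $k(2^{ds/(c_dk)}-1)=\mathcal{O}_d(s)$, and the sum is at least $s$.

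This proves the lower bound.

For the sets of Theorem 15, recall that $\mathsf{RSS}=\mathsf{P}$. Let $D$ be the distance from $q$ to the nearest center. Every point of $\mathsf{P}$ is at distance at least $D-R$ from $q$, and both classes have a point within distance $D+R$. If $D\ge4R/\epsilon$, then $D+R\le(1+\epsilon)(D-R)$, so $q$ is not stable.

The stable queries thus lie in $k/4$ disks of radius $4R/\epsilon$, of total area $\mathcal{O}(k\,4^t/\epsilon^2)$. The enclosing disk has area at least $\pi\Delta^2/4$, and $4^t\le2^{2t+1}-1=2^{|\mathsf{RSS}|/k}-1$. ◀
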